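\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{palatino,amsmath,amssymb,amsthm,algorithm,algpseudocode}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prb}{\mathrm{Pr}}

\title{A Sharp Trade-off Between Memory and Noise \\ for Reinforcement Learning in Nearly Deterministic Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reinforcement learning (RL) agent in a large state space must work with a representation much smaller than its environment. Barker and Ras showed that about $\sqrt S$ adaptively chosen cells suffice to \emph{evaluate} a fixed policy in a uniformly random environment with $S$ states, provided the environment is sufficiently close to deterministic. This leaves open how large an agent must be to learn to \emph{act} well, and how much noise it can tolerate.

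We answer both questions. Our algorithm makes its own trajectories coalesce, using a stack of pairwise independent hash functions. It then uses visit frequencies to select the few states which it needs to represent individually.

Suppose each transition departs from a deterministic rule with probability $\delta$, and that the rule has polylogarithmic mixing time and diameter. We prove that the smallest worst-case loss in average reward attainable with $m$ bits of memory is $\min\{1,\delta\sqrt{S/m}\}+1/m$, up to logarithmic factors. Loss $\epsilon$ therefore costs $\tilde\Theta(1/\epsilon+\delta^2S/\epsilon^2)$ bits, which for fixed $\epsilon$ is polylogarithmic in $S$ when $\delta\le S^{-1/2}$. The upper bound needs no prior, allows arbitrary rewards, and counts all memory used while learning from a single trajectory. The lower bound holds even if the memory is written by someone who knows the environment. Under the uniform prior the same bound is attained by a stationary policy on a state aggregation architecture.
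\end{abstract}

\noindent\textbf{Keywords:} reinforcement learning, space complexity, state aggregation, unsupervised learning, coalescence

\section{Introduction}

Adaptive approximation architectures are intended to let an RL agent perform well with far fewer parameters than there are states, without help from a designer. Barker and Ras \cite{BR17,BR19} proposed adapting a state aggregation architecture using visit frequencies alone. They considered environments which follow a uniformly random deterministic rule except with probability $\delta$. A fixed policy then spends most of its time on a few cycles, and they proved that their PASA algorithm can evaluate it with $O(\sqrt S\ln S\log_2S)$ cells if $\delta$ is small enough. The permitted size of $\delta$ is not quantified. They leave a theory of policy improvement to future work, observing that an architecture fitted to one policy represents departures from it poorly.

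We address the question underlying their work: how much memory does an agent need to learn near-optimal behaviour in a nearly deterministic environment? The answer (Theorem \ref{law}) is that loss $\epsilon$ costs
\[
\tilde\Theta\left(1/\epsilon+\delta^2S/\epsilon^2\right)\text{ bits}.
\]
For fixed $\epsilon$, polylogarithmic memory is enough until $\delta$ reaches about $1/\sqrt S$. Beyond that point the requirement grows quadratically in $\delta$. The uniform prior is not needed: it is enough that the deterministic rule mixes rapidly and has small diameter. Small diameter alone is not enough.

Existing performance guarantees are of a different kind. Tabular model-free algorithms store a value for each state-action pair (see \cite{ZC26} for a recent example). Guarantees for smaller architectures generally assume something about the functions being approximated, such as continuity \cite{BS10} or a given aggregation on which optimal values are nearly constant \cite{DVZ19}. We assume nothing about the rewards or the labelling of states, and our algorithm stores no value function.

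The closest ideas come from cryptography and pseudorandomness. Storing the endpoints of pseudorandom walks goes back to Hellman \cite{H80}. For discrete logarithms in a generic group of order $N$, advice of size $m$ and time $T$ obey the tight relation $mT^2\approx N$ \cite{BL13,CK18}, of which our term $\delta^2S$ is an analogue. Rotem and Segev \cite{RS22} attain that relation with explicit hash functions. Chen et al.\ \cite{CJWW22} and Lyu and Zhu \cite{LZ23} use layered hash functions with short seeds for collision finding, and we borrow the idea of layering from them.

An RL agent, however, cannot jump to a state of its choice, and its random walk has an unknown and possibly very uneven stationary distribution. Our main technical step (Lemma \ref{level}) handles every such distribution using only pairwise independence. It is suggested by the additive coalescent \cite{AP98}. Our lower bounds use the known device of removing advice by considering many instances at once (see, for example, \cite{CGLQ20}).

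\section{The COLA algorithm}

\subsection{Formal setting}

There are $S$ states and $A\ge2$ actions $a_1,\dots,a_A$. We assume throughout that $S$ is sufficiently large, and write $B=\lceil\log_2S\rceil$. Taking action $a$ in state $s$ earns reward $R(s,a)\in[0,1]$. At each iteration, independently of the past, a \emph{slip} occurs with probability $\delta\in(0,1)$, and the next state is then drawn from an arbitrary distribution $P_2(\cdot|s,a)$. Otherwise the next state is $f(s,a)$. We call $f$ the \emph{skeleton}. For a word $w$ of actions, $f(s,w)$ is the state reached by playing $w$ from $s$ without slips. The agent observes states and rewards, but is not told when a slip occurs.

The skeleton is \emph{$(\tau,D)$-regular} if the following hold.
\begin{enumerate}
\item[(1)] The chain which applies $f$ with uniformly random actions has a stationary distribution $\mu$, and from every state it is within total variation distance $1/4$ of $\mu$ after $\tau$ steps.
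\item[(2)] Each state in the support $K$ of $\mu$ can be reached from every state by a word of length at most $D$.
\end{enumerate}
Here $\tau,D\ge1$. The set $K$ is closed under $f$. Put $\ell=\tau B$. By submultiplicativity of total variation distance \cite[Chapter 4]{LP17}, if $w$ is a uniformly random word of length $\ell$ then
\begin{equation}\label{mix}
\|\mathrm{law}(f(s,w))-\mu\|_{\mathrm{TV}}\le 1/S\quad\text{for every }s.
\end{equation}

Random skeletons have states outside $K$, so we need one more quantity. Let $U$ be the set of states from which some word of length $D$ ends outside $K$, and let $\beta=\max_{s,a}P_2(U|s,a)$. If $f$ is strongly connected, or if slips always land in $K$, then $\beta=0$.

An \emph{$m$-bit agent} carries a string in $\{0,1\}^m$ from one iteration to the next. It chooses actions and rewrites the string according to randomised rules which do not depend on the environment. Its \emph{gain} is $\liminf_T T^{-1}\sum_{t\le T}\E(R_t)$, where $R_t$ is the reward at iteration $t$. Let $g^*$ be the largest gain attainable with unlimited memory and full knowledge of the environment. The agent's \emph{loss} is $g^*$ minus its gain. The symbols $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide powers of $\ln(SA\tau D)$.

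\subsection{Details of COLA algorithm}

COLA (``Coalescing Landmark Aggregation'') memorises one good closed walk, the \emph{tour}, together with a way of returning to it after a slip. It is given $S$, $A$, $\tau$, $D$, an accuracy $\epsilon\in[1/S,1/2]$ and an integer $X$ with $B\le X\le S$. Set
\[
\alpha=1/B,\qquad M=\sqrt{S/X},\qquad J=\lceil B\ln M\rceil,\qquad d=\lceil\log_2(2/\epsilon)\rceil,\qquad L=2^dD.
\]

A \emph{funnel} consists of independent hash functions $h_1,\dots,h_J$ from the states to the group $\mathbb Z_B\times\mathbb Z_A^\ell$. Each has the form $h(x)=e_0+\sum_{i=1}^Bx_ie_i$, where $x_1,\dots,x_B$ is a binary encoding of $x$ and the $e_i$ are independent uniform group elements. The values of each $h_j$ are uniform and pairwise independent, because for $x\ne x'$ some $e_i$ has coefficient $\pm1$ in $h(x)-h(x')$.

We say $x$ is \emph{marked at level $j$} if the first coordinate of $h_j(x)$ is zero, which has probability $\alpha$. The other coordinates form a word $w_j(x)$. A \emph{run} of the funnel is a call to \textproc{Walk}$(J,w)$ in Algorithm \ref{alg}, with a fresh uniformly random word $w$ of length $\ell$. The run is cut off once $\lceil4000M\rceil$ words have been played.

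The agent begins with a learning phase, in which it consults the environment only through \emph{probes}. To probe $(s,a)$ it takes $4\nu(D+1)A^{D+1}$ uniformly random actions, where $\nu$ is specified in the proof of Lemma \ref{learn}. If $(s,a)$ occurs fewer than $\nu$ times, the probe \emph{fails}. Otherwise it returns the most common successor among the first $\nu$ occurrences, and $R(s,a)$ rounded down to a multiple of $1/L$. Answers are discarded after use and probed again when needed. The learning phase has three components.
\begin{enumerate}
\item[(i)] \emph{Recognising $K$.} Say $s$ refutes $s'$ if an enumeration of all words of length at most $D$ from $s$ finishes with no failed probe and without meeting $s'$. A state is treated as belonging to $K$ if no state refutes it.

\item[(ii)] \emph{The tour.} Find a path of $L$ steps in $K$ with maximum rounded reward, using Savitch's recursion \cite{S70}. The best path of length $2^iD$ between given endpoints is found by trying each midpoint, and paths of length $D$ are enumerated. The first state of the path is the \emph{hub}. Append a shortest path back to the hub, and store the states and actions of the resulting tour.

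\item[(iii)] \emph{The landmarks.} Draw $2B$ independent funnels, and put $\theta=1/(2\cdot10^7X)$. For each funnel and each state $x$ in turn, simulate $S^2$ slip-free runs from the hub. If at least a fraction $\theta/2$ end at $x$, make $x$ a \emph{landmark} of that funnel, up to a limit of $4/\theta$ landmarks. With each landmark store its \emph{route}, a shortest word leading to the hub.
\end{enumerate}
As in PASA, the test which selects a landmark looks only at visit frequency. When learning is finished the agent calls \textproc{Control}.

\begin{algorithm}
\caption{The control phase of COLA. \textproc{Walk} uses the hash functions of the current funnel.}
\label{alg}
\begin{algorithmic}[1]
\Function{Walk}{$j,w$}
  \If{$j=0$} \State play $w$
  \Else
    \State \Call{Walk}{$j-1,w$}, and let $x$ be the state then observed
    \If{$x$ is marked at level $j$} \State \Call{Walk}{$j-1,w_j(x)$} \EndIf
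  \EndIf
\EndFunction
\Function{Control}{}
  \Loop
    \If{the current state is the hub}
      \State play the tour, abandoning it if an observed state differs from the stored one
    \Else \Comment{make one \emph{attempt} to return}
      \For{each of the $2B$ funnels}
        \State make a run
        \State if it ends at a landmark of this funnel, play the route and end the attempt
      \EndFor
    \EndIf
  \EndLoop
\EndFunction
\end{algorithmic}
\end{algorithm}

\subsection{Some basic properties of COLA}

Let $g$ be the largest mean reward of a cycle of the skeleton in $K$. We first check that $g$ is the right target.

\begin{lemma}\label{bench}
Suppose $f$ is $(\tau,D)$-regular. A path of the skeleton with $k$ steps in $K$ has total reward at most $kg+D$. Moreover $g^*\le g+2\delta D+\beta$.
\end{lemma}

\begin{proof}
Close the path using at most $D$ further steps. The closed walk decomposes into cycles, so its reward is at most $(k+D)g\le kg+D$.

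Now cut the trajectory of any agent after each slip. A piece of $k$ iterations which starts outside $U$ is in $K$ after $D$ steps, so it earns at most $kg+2D$. The first $T$ iterations contain at most $1+\delta T$ pieces on average. Iteration $t$ lies in the first piece, or in a piece starting in $U$, with probability at most $(1-\delta)^{t-1}+\sum_{i\ge0}\beta\delta(1-\delta)^i=(1-\delta)^{t-1}+\beta$. The bound on $g^*$ follows.
\end{proof}

For a given funnel, let $q(x)$ be the probability that a slip-free run from the hub ends at $x$. Call the learning phase \emph{sound} if no probe returns a wrong successor, no probe at a state of $K$ fails, and the landmarks of each funnel include every $x$ with $q(x)\ge\theta$.

\begin{lemma}\label{learn}
COLA uses $\tilde O((X+1/\epsilon)D+\tau)$ bits, including working storage. Its learning phase lasts $\tau A^{O(D)}S^{O(\log(1/\epsilon))}$ iterations. If $f$ is $(\tau,D)$-regular and $\delta\le1/(4D)$, the learning phase is sound with probability at least $1-3/S^2$. In that case the tour has length $L'\in[L,L+D]$ and reward at least $L'g-2D\ge L'(g-\epsilon)$, and its first $i$ steps have reward at least $ig-3D$ for every $i$.
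\end{lemma}

\begin{proof}
The recursion in (ii) has depth $d$ and branching at most $2S$. Every other loop has length polynomial in $S$ and $A^D$, apart from a factor $\ell$ for simulating a word. So the number of probes is at most some fixed $Q=\tau A^{O(D)}S^{O(\log(1/\epsilon))}$. We take $\nu=\lceil8\ln(S^2Q)\rceil$, which gives the stated duration.

The funnels take $\tilde O(\tau)$ bits, the landmarks and routes $\tilde O(XD)$, and the tour $\tilde O(D/\epsilon)$. A probe, an enumeration of words, and the recursion in (ii) each need $\tilde O(D)$ bits. A run needs the current word, a counter, and one bit for each level of recursion.

Fix $s\in K$. By (2), each block of $D+1$ random actions contains $(s,a)$ with conditional probability at least $(1-\delta)^DA^{-D-1}\ge\frac34A^{-D-1}$. By Chernoff's bound a probe of $(s,a)$ fails with probability at most $e^{-\nu/8}$. A probe at any state returns a wrong successor only if at least half of the $\nu$ recorded transitions are slips. By Hoeffding's inequality this also has probability at most $e^{-\nu/8}$. Hence all probes behave as required with probability at least $1-2/S^2$.

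On this event test (i) is correct: no state refutes a member of $K$, and every member of $K$ refutes every non-member. Each frequency test in (iii) accepts if $q(x)\ge\theta$ and rejects if $q(x)<\theta/4$, except with probability $e^{-\Omega(S^2\theta)}\le e^{-\Omega(S)}$. At most $4/\theta$ states have $q(x)\ge\theta/4$, so the limit on landmarks excludes none of them. This proves the claim about soundness.

Averaging over the starting points on an optimal cycle shows that some path of $L$ steps in $K$ has reward at least $Lg$. Rounding loses at most $1$, so the tour earns at least $Lg-1\ge L'g-2D$, and $2D\le\epsilon L'$. By Lemma \ref{bench} its last $L'-i$ steps earn at most $(L'-i)g+D$. Subtracting gives the final claim.
\end{proof}

Under the \emph{uniform prior} of \cite{BR17} the values $f(s,a)$ are independent and uniform. Our conditions include this case. ``With high probability'' means with probability tending to one as $S\to\infty$.

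\begin{lemma}\label{prior}
Fix $A$. Under the uniform prior, with high probability $f$ is $(\tau,D)$-regular with $\tau=D=\lceil C_A\ln S\rceil$ for a constant $C_A$, and $|K|>S/2$ and $|U|=o(S)$. In particular $\beta=o(1)$ if slips are uniform over all states.
\end{lemma}

\begin{proof}
Let $\lambda>1/2$ be the positive solution of $1-\lambda=e^{-A\lambda}$. It satisfies $A(1-\lambda)<1$. With high probability there is a strongly connected component of size $(\lambda+o(1))S$ which is reachable from every state, and all finite distances are $O(\ln S)$. These are Grusho's theorem and Theorem 1.1 of \cite{ABP20}, where both are stated.

For mixing we use Theorem 1 of \cite{BCS19}. It concerns a stochastic matrix $(p_{ij})$ whose rows have their entries permuted independently and uniformly. Suppose $\max_i\sum_jp_{ij}\ln^2p_{ij}=o(\ln S)$, and the proportion of rows with an entry above $1-\eta$ vanishes as $S\to\infty$ and then $\eta\to0$. Then with high probability the stationary distribution is unique, and the worst-case distance from it is $o(1)$ at time $2\ln S/\mathcal H$, where $\mathcal H$ is the mean entropy of a row. Our chain has this form once we condition on which actions share a successor at each state. Its non-zero entries are at least $1/A$, and with high probability all but $o(S)$ rows have $A$ equal non-zero entries. This gives (1) and (2), with $K$ the component above.

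For a given set of more than $S/2$ states, the event that it is closed and strongly connected depends only on transitions out of that set. These events are disjoint for different sets. Conditional on one of them, with size $(\lambda+o(1))S$, the other transitions remain independent and uniform. A given word of length $k$ from a given state therefore avoids the set with probability at most $(1-\lambda+o(1))^k+k^2/S$. So for every fixed $k$, a given state is in $U$ with probability at most $(A(1-\lambda))^k+o(1)$. Markov's inequality completes the proof.
\end{proof}

\section{Results regarding memory and loss for policy improvement}

\subsection{The upper bound}

To be hit by independent random walks of $M$ steps, a set typically needs about $S/M$ states. We show that runs of a funnel merge so quickly that about $S/M^2=X$ states are enough.

Fix a skeleton satisfying (1), and suppose there are no slips. If the first word played by \textproc{Walk}$(j,\cdot)$ leads to $y$, the call ends at a state $G_j(y)$ determined by $h_1,\dots,h_j$. We have $G_0(y)=y$. Writing $x=G_{j-1}(y)$ and $\sigma_j(x)=G_{j-1}(f(x,w_j(x)))$,
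\[
G_j(y)=\begin{cases}\sigma_j(x)&\text{if $x$ is marked at level $j$,}\\ x&\text{otherwise.}\end{cases}
\]
Let $p_j$ be the distribution of $G_j(y)$ when $y\sim\mu$. Thus $p_j$ arises from $p_{j-1}$ by moving the whole mass of each marked $x$ to $\sigma_j(x)$.

We measure the concentration of a distribution by the number of samples needed to see $X$ repetitions. Let $\phi(u)=u-1+e^{-u}$ and $C_p(n)=\sum_x\phi(np(x))$. This is the expected number of repetitions in a sample from $p$ whose size is Poisson with mean $n$. The function $C_p$ is convex and increases strictly from $0$ to $\infty$. Define $n(p)$ by $C_p(n(p))=X$.

\begin{lemma}\label{level}
Every distribution $p$ on the states has $n(p)\le2\sqrt{XS}$. For each $j\ge1$,
\[
\E\big(n(p_j)\,\big|\,h_1,\dots,h_{j-1}\big)\le(1-\alpha+7\alpha^2)\,n(p_{j-1})+\alpha(X+1).
\]
\end{lemma}

\begin{proof}
Since $e^{-u}\ge(2-u)/(2+u)$, we have $\phi(u)\ge u^2/(2+u)$. By Jensen's inequality $C_p(n)\ge S\phi(n/S)\ge n^2/(2S+n)$. This is at least $X$ at $n=2\sqrt{XS}$, which proves the first claim.

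Condition on $h_1,\dots,h_{j-1}$. Write $p=p_{j-1}$, $p'=p_j$, $\sigma=\sigma_j$, $n=n(p)$, and
\[
v_x=1-e^{-np(x)},\qquad c=\frac{dC_p}{dn}(n)=\sum_xp(x)v_x.
\]
Then $\sum_xv_x=n-X$. Convexity gives $nc\ge X$, so $c\ge1/(2\sqrt S)$ and hence $1/S\le\alpha c$. Define
\[
Y=\sum_{x\text{ marked},\ \sigma(x)\text{ unmarked}}v_xv_{\sigma(x)},\qquad
\bar Y=\sum_{x\text{ marked}}v_xv_{\sigma(x)},\qquad r=\frac{Y}{nc}.
\]

We first show that, for every outcome of $h_j$,
\begin{equation}\label{drop}
n(p')\le n(1-r+2r^2).
\end{equation}
Direct calculation gives $\phi(u+u')-\phi(u)-\phi(u')=(1-e^{-u})(1-e^{-u'})$. Increments of a convex function are superadditive, so for non-negative $u,u_1,u_2,\dots$,
\begin{equation}\label{super}
\phi\Big(u+\sum_iu_i\Big)\ge\phi(u)+\sum_i\Big(\phi(u_i)+(1-e^{-u})(1-e^{-u_i})\Big).
\end{equation}
Let $\eta\in[0,1)$ and $n'=(1-\eta)n$. Apply \eqref{super} at each state $z$. Take $u=n'p(z)$ if $z$ is unmarked and $u=0$ otherwise, and let the $u_i$ be the values $n'p(x)$ for marked $x$ with $\sigma(x)=z$. Concavity gives $1-e^{-n'p(x)}\ge(1-\eta)v_x$. Summing over $z$, and using the tangent to $C_p$ at $n$, we obtain
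\[
C_{p'}(n')\ge C_p(n')+(1-\eta)^2Y\ge X-\eta nc+(1-\eta)^2Y.
\]
Choose $\eta$ to solve $\eta=(1-\eta)^2r$. Then $C_{p'}(n')\ge X$, so $n(p')\le(1-\eta)n$. Also $\eta\le r$, and therefore $\eta\ge(1-2\eta)r\ge r-2r^2$. This proves \eqref{drop}.

Next we bound the moments of $r$. The state $\sigma(x)$ is a function of $w_j(x)$, so it is independent of whether $x$ is marked. By \eqref{mix} its distribution is within $1/S\le\alpha c$ of $p$. For $z\ne x$, whether $z$ is marked is independent of $h_j(x)$. Hence
\begin{align*}
\E(Y)&=\alpha(1-\alpha)\sum_xv_x\sum_{z\ne x}\Prb(\sigma(x)=z)\,v_z
\ge\alpha(1-\alpha)\sum_xv_x\big((1-\alpha)c-p(x)v_x\big)\\
&\ge\alpha(1-\alpha)c\big((1-\alpha)(n-X)-1\big)
\ge\alpha c\big((1-2\alpha)n-X-1\big).
\end{align*}
Similarly $\E(\bar Y)\le\alpha(1+\alpha)nc$. The contribution of $x$ to $\bar Y$ lies in $[0,1]$ and depends only on $h_j(x)$, so pairwise independence gives $\mathrm{Var}(\bar Y)\le\E(\bar Y)$. Since $Y\le\bar Y$, $nc\ge X\ge1/\alpha$ and $\alpha\le1/20$,
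\[
\E(r^2)\le\alpha^2(1+\alpha)^2+\frac{\alpha(1+\alpha)}{nc}\le\tfrac52\alpha^2.
\]
Taking expectations in \eqref{drop} gives $\E(n(p'))\le n-\alpha((1-2\alpha)n-X-1)+5\alpha^2n$, as required.
\end{proof}

Each level reduces $n(p)$ by a factor of about $1+\alpha$, and we will see that it lengthens the walk by the same factor. The errors are of order $\alpha^2$, so they accumulate only to a constant over $J=O(\alpha^{-2})$ levels.

\begin{lemma}\label{funnel}
With probability at least $1/2$ a funnel is \emph{good}, in the following sense. There is a set $Z$ of at most $20000X$ states such that, from every starting state, a slip-free run ends in $Z$ with probability at least $1/500$.
\end{lemma}

\begin{proof}
Iterate Lemma \ref{level}. Since $\alpha J\ge\ln M$ and $M^{7\alpha}\le2^{7/2}$,
\[
\E(n(p_J))\le2\sqrt{XS}\,M^{-(1-7\alpha)}+\frac{X+1}{1-7\alpha}\le25X.
\]
So $n=n(p_J)\le100X$ with probability at least $3/4$. In that case convexity gives $\sum_xp_J(x)(1-e^{-np_J(x)})\ge X/n\ge1/100$. Let $Z=\{x:p_J(x)\ge1/(20000X)\}$. States outside $Z$ contribute at most $1/200$ to this sum, so $p_J(Z)\ge1/200$.

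It remains to allow for the cut-off. Let $N_j(y)$ be the number of words played by \textproc{Walk}$(j,\cdot)$ when its first word leads to $y$. Let $\bar N_j$ be the mean of $\min\{N_j(y),S\}$ for $y\sim\mu$. With $x=G_{j-1}(y)$, we obtain $N_j(y)$ from $N_{j-1}(y)$ by adding $N_{j-1}(f(x,w_j(x)))$ if $x$ is marked. By \eqref{mix},
\[
\E(\bar N_j\,|\,h_1,\dots,h_{j-1})\le\bar N_{j-1}+\alpha(\bar N_{j-1}+1).
\]
As $\bar N_0=1$, we get $\E(\bar N_J)\le2(1+\alpha)^J\le2e^\alpha M\le\frac52M$. So $\bar N_J\le10M$ with probability at least $3/4$. In that case, since $4000M\le S$, the set of $y$ with $N_J(y)>4000M$ has $\mu$-measure at most $1/400$.

When both events hold, \eqref{mix} shows that a run from any state ends in $Z$ with probability at least $1/200-1/400-1/S\ge1/500$.
\end{proof}

\begin{theorem}\label{upper}
For every $(\tau,D)$-regular skeleton, every $R$, every $P_2$ and every $\delta$, the loss of COLA is at most
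\[
2\epsilon+\beta+O\left(\delta\tau B^2\sqrt{S/X}+\delta D\right).
\]
It uses $\tilde O((X+1/\epsilon)D+\tau)$ bits in total, and learns within $\tau A^{O(D)}S^{O(\log(1/\epsilon))}$ iterations of a single trajectory.
\end{theorem}

\begin{proof}
The resources are given by Lemma \ref{learn}. We may assume $\delta\le1/(4D)$, since otherwise the bound is trivial. With probability at least $1-4/S^2\ge1-\epsilon$, the learning phase is sound and one of the $2B$ funnels is good. Condition on any such outcome.

For the good funnel, the states of $Z$ with $q(x)<\theta$ have total $q$-mass at most $1/1000$. So its landmarks have $q$-mass at least $1/1000$. The endpoint of a slip-free run depends only on where its first word leads. By \eqref{mix}, such a run from any state therefore ends at a landmark with probability at least $1/1000-2/S\ge1/2000$.

Regard all the fresh words of an attempt as drawn when it begins. Call the attempt \emph{promising} if these words would take the agent to the hub in the absence of slips. Given the past, each attempt is promising with probability at least $1/2000$. Every attempt lasts at most $H=2B\ell\lceil4000M\rceil+D$ iterations.

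Let $N$ be the number of slips in the first $T$ iterations of the control phase. At most $N$ tours are abandoned in this period, counting those whose last step misses the hub. After an attempt ends at the hub, no new attempt starts until a tour is abandoned. So at most $N+1$ of the attempts begun in the period end at the hub. A promising attempt which ends elsewhere contains a slip, and so there are at most $N+1$ of these. Since $\E(N)=\delta T$, the expected number of attempts begun is at most $4000(\delta T+1)$.

Now compare the reward with $Tg$, using Lemma \ref{learn}. Completed tours lose at most $\epsilon T$ in total. Each abandoned or unfinished tour loses at most $3D$, and each attempt at most $H$. The conditional gain is thus at least $g-\epsilon-3\delta D-4000\delta H$. Lemma \ref{bench} completes the proof.
\end{proof}

\subsection{The lower bound}

In the next theorem the agent's rules may depend on $t$, its computation is unrestricted, and its initial memory may be any function of the environment.

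\begin{theorem}\label{lower}
Fix $A$, and let $\delta\le B^{-2}$ and $B\le m\le S/B^3$. There is an absolute constant $c_0>0$ such that the following hold for every $m$-bit agent.
\begin{enumerate}
\item[(a)] Let $f$ have the uniform prior, and let slips be uniform on any set of more than $S/2$ states, which may depend on $f$. There are a reward function depending on $f$, and an event $\mathcal G$ of high probability on which the conclusions of Lemma \ref{prior} hold, such that $\E(I_{\mathcal G}\cdot\mathrm{loss})\ge c_0\min\{1,\delta\sqrt{S/m}\}$.
\item[(b)] In some $(B+1,B+1)$-regular environment with $\beta=0$, the loss is at least $1/(6m)$.
\item[(c)] Let $A\ge3$. In some environment, slips are confined to a closed set whose states are all reachable from everywhere in $O(B)$ steps, and the loss is at least $c_0\min\{1,\delta S/m\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Starting from each of the first $B$ states in turn, follow $a_1$ until a state already seen is reached. Let $V$ be the set of states seen, and put $R(s,a)=I_{\{s\in V\}}$. Once $\sqrt{BS}$ states have been seen, each new transition ends the current path with probability at least $\sqrt{B/S}$. Hence $\E|V|\le3\sqrt{BS}\le3\sqrt{mS}$. Given this exploration, the unexamined values of $f$ are independent and uniform.

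Let $\mathcal G$ be the event that the conclusions of Lemma \ref{prior} hold and one of the first $B$ states is in $K$. By symmetry $\Prb(\mathcal G)\ge1-o(1)-2^{-B}$. On $\mathcal G$ we have $g^*\ge1-\delta D$, because $V$ can be reached in $D$ steps and is closed under $a_1$.

Say iteration $t$ has \emph{age} $i$ if the state at iteration $t-i$ resulted from a slip and there has been no slip since. Fix $t$ and $i$, and condition on the exploration and on all the agent's internal randomness. For $\xi\in\{0,1\}^m$ and a state $s$, consider the slip-free \emph{continuation} of $i$ steps in which the agent is at $s$ with memory $\xi$ at iteration $t-i$. Let $q_\xi$ be the fraction of states $s$ whose continuation meets $V$.

Fix $\xi$, and generate $m$ continuations from independent uniform states, revealing values of $f$ only as they are used. At the start of any one of them, let $W$ consist of $V$ and all states of earlier continuations. Then $|W|\le|V|+m(i+1)$, and nothing has been revealed about transitions out of states outside $W$. Until the continuation enters $W$, each of its states is either a fresh uniform sample or the result of repeating one of its own transitions. So it enters $W$ with conditional probability at most
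\[
\kappa=(i+1)\big(|V|+m(i+1)\big)/S.
\]
The probability that all $m$ continuations meet $V$ is $\E(q_\xi^m)$, which is thus at most $\kappa^m$. It follows that
\begin{equation}\label{multi}
\E\Big(\max_\xi q_\xi\Big)\le\Big(\sum_\xi\E(q_\xi^m)\Big)^{1/m}\le2\kappa.
\end{equation}
Given the environment and the past, a slip reaches each state with probability at most $2/S$. Whatever the agent's memory holds at that moment, we therefore have $\Prb(R_t=1\,|\,\text{age }i)\le4\E(\kappa)$.

Let $i_0=\lfloor\sqrt{S/m}/30\rfloor$. For $i<i_0$ this probability is at most $4(1/10+1/900)<0.41$. The event $\mathcal G$ is independent of the times of slips, so for $t>i_0$,
\[
\E\big(I_{\mathcal G}(1-R_t)\big)\ge\big(\Prb(\mathcal G)-0.41\big)\big(1-(1-\delta)^{i_0}\big)\ge\tfrac14\min\{1,\delta i_0\}.
\]
By Fatou's lemma the same bound holds for $\E(I_{\mathcal G}(1-\mathrm{gain}))$. Our restrictions on $\delta$ and $m$ give $\delta D\le\frac18\min\{1,\delta i_0\}$, and (a) follows.

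(b) Use the binary de Bruijn graph on strings of length $\lfloor\log_2S\rfloor$, in which a step drops the first bit and appends a new one. At each string an independent fair coin decides which of $a_1,a_2$ appends $0$ and which appends $1$. Other actions append $0$, and any remaining states lead to the zero string. Random actions append independent, identically distributed bits, so the skeleton is $(B+1,B+1)$-regular and $U$ is empty. Let $P_2$ agree with $f$. Fix a Hamiltonian cycle of the graph. Give reward $1$ for following it using $a_1$ or $a_2$, and reward $0$ otherwise. Then $g^*=1$.

Consider a window of $k=m+B+1\le S/2$ iterations. Fix the agent's internal randomness, and its memory and state at the start of the window. If all $k$ rewards are $1$, the agent's observations, and hence its actions, are determined. These actions prescribe $k$ distinct coins. A union bound over memories and states shows that all $k$ rewards are $1$ with probability at most $2^mS2^{-k}\le1/2$. The expected loss is therefore at least $1/(2k)\ge1/(6m)$.

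(c) Let $N$ be the least power of two with $N\ge16m$, and $k$ the largest power of two with $k\le S/(2N)$. Take $N$ \emph{rooms}, each a de Bruijn graph on $k$ states under $a_1,a_2$. Add a binary tree, descended using $a_1,a_2$, whose $N$ leaves lead to the $N$ rooms. Action $a_3$ leads to the root from every tree state, and from one independently and uniformly chosen exit in each room. All other actions at these states do nothing, and any remaining states lead to the root. Slips are uniform over room states. The reward is $1$ at the root and $0$ elsewhere. Every room or tree state can be reached in $O(B)$ steps, so $g^*\ge1-O(\delta B)$.

Repeat the argument of (a), stopping each continuation if it reaches the root. A continuation starts in a previously used room with probability at most $m/N\le1/16$. In an unused room it finds the exit with probability at most $i/k$. For $i<k/16$, inequality \eqref{multi} thus holds with $\kappa=1/8$, and so $\Prb(R_t=1\,|\,\text{age }i)\le1/4$. The expected loss is at least $\frac38\min\{1,\delta k/16\}-O(\delta B)$. Since $k\ge S/(128m)\ge B^3/128$, this proves (c).
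\end{proof}

Part (c) shows that condition (1) cannot be dropped. At $\delta=S^{-1/2}$, small loss may require $\Omega(\sqrt S)$ bits without it, whereas polylogarithmic memory suffices with it. Parts (a) and (b) give our main result.

\begin{theorem}\label{law}
Fix $A\ge2$. Let $\Lambda(S,\delta,m)$ be the infimum, over $m$-bit agents, of the worst loss over $(B^2,B^2)$-regular environments with $\beta=0$. There is a constant $C$ such that, for $B^C\le m\le S/B^3$ and $\delta\le B^{-2}$,
\[
\Lambda(S,\delta,m)=\tilde\Theta\left(\min\Big\{1,\ \delta\sqrt{S/m}\Big\}+\frac1m\right).
\]
\end{theorem}

\begin{proof}
For the upper bound apply Theorem \ref{upper} with $X=\lfloor m/B^{C-1}\rfloor$ and $\epsilon=1/X$, taking $C$ large enough that the memory used is at most $m$. For the lower bound apply Theorem \ref{lower}(a), with slips uniform on $K$ when $\mathcal G$ holds, together with Theorem \ref{lower}(b).
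\end{proof}

\subsection{State aggregation under the uniform prior}

COLA is not a stationary policy, since it keeps track of its position within a run. Under the uniform prior the skeleton supplies the randomness itself, and a stationary policy suffices. Call a policy an \emph{$X$-cell policy} if it is deterministic, stationary, and constant on each cell of a partition into at most $X$ cells obtained by repeatedly halving cells. These are the partitions which PASA uses.

\begin{theorem}\label{cells}
Fix $A$. With high probability under the uniform prior, the following holds simultaneously for all $R$, $P_2$, $\epsilon\in[1/S,1/2]$ and $\delta\le\epsilon/(2D)$, with $D$ as in Lemma \ref{prior}. There is an $X$-cell policy with loss $O(\epsilon)+\beta$ and
\[
X=\tilde O\left(1/\epsilon+\delta^2S/\epsilon^2\right).
\]
If the initial state and all slips lie in $K$, such a policy can be learned with probability at least $1-1/S$, using $\tilde O(X)$ bits and $S^{O(\log(1/\epsilon))}$ iterations.
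\end{theorem}

\begin{proof}
Let $f_1=f(\cdot,a_1)$, $H=\min\{S,\lceil\epsilon/\delta\rceil\}$ and $\Gamma(s)=\{s,f_1(s),\dots,f_1^{H-1}(s)\}$. Scan the states in order, and keep $s$ if $\Gamma(s)$ is disjoint from the sets of all states kept earlier. Take as landmarks the states $f_1^{H-1}(s)$ for kept $s$. From any state, playing $a_1$ reaches a landmark in fewer than $2H$ slip-free steps.

We count the kept states. If $|\Gamma(s)|<H$ then $\Gamma(s)$ contains a whole cycle of $f_1$. The expected number of cycles is at most $\sum_{k\le S}1/k$, so with high probability at most $B^2$ kept states are of this type. For $kH\ge2$, the expected number of $k$-tuples of states whose sets $\Gamma$ are disjoint and of size $H$ is at most
\[
S^k\exp\left(-\frac{kH(kH-1)}{2S}\right)\le S^k\exp\left(-\frac{k^2H^2}{4S}\right).
\]
This is at most $S^{-2}$ for $k=\lceil12S\ln S/H^2\rceil$. By a union bound over $H\le S$, with high probability there are $\tilde O(1+S/H^2)$ landmarks for every $H$.

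Decompose the tour of Lemma \ref{learn} into simple cycles, and let $\mathcal O$ be one with the largest mean reward. This mean is at least $g-2D/L'$, and $|\mathcal O|\le L'$. One circuit therefore earns at least $|\mathcal O|(g-\epsilon)$, and also at least $|\mathcal O|g-2D$. Applying Lemma \ref{bench} to the unfinished part of a circuit shows that any $k$ consecutive steps on $\mathcal O$ earn at least $k(g-\epsilon)-3D$.

On $\mathcal O$, let the policy follow $\mathcal O$. From each landmark, trace a path to $\mathcal O$ by always taking the least action which reduces the distance to $\mathcal O$. Let the policy take these actions along these paths. At all other states it takes $a_1$. At most $L+D$ states lie on $\mathcal O$, at most $D$ others lie on each path, and each can be isolated by $B$ halvings. This gives the bound on $X$.

After a slip, the policy reaches $\mathcal O$ within $2H+D$ slip-free steps. Its gain is therefore at least $g-\epsilon-\delta(2H+4D)=g-O(\epsilon)$, and Lemma \ref{bench} bounds the loss. If the agent never leaves $K$, only $K$ need be scanned. The whole construction can then be carried out with probes as in Lemma \ref{learn}, storing the kept states and recomputing the elements of $\Gamma(s)$ when needed.
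\end{proof}

An $X$-cell policy is specified by its sequence of splits and one action per cell, so it is an agent with $O(X\log(XA))$ bits. Within the range of Theorem \ref{lower}(a), its expected loss is therefore $\tilde\Omega(\min\{1,\delta\sqrt{S/X}\})$. No rule for choosing cells, supervised or unsupervised, can improve the term $\delta^2S/\epsilon^2$ by more than logarithmic factors.

\section{Discussion}

In a rapidly mixing, nearly deterministic environment, an agent needs memory for two purposes. It needs about $1/\epsilon$ bits to remember one good cycle, and about $\delta^2S/\epsilon^2$ bits to find its way back after a slip. Up to logarithmic factors, learning these things takes no more memory than being told them. The results support the view of Barker and Ras that visit frequencies reveal which states deserve representation. They also show that an agent can create the required concentration of visits itself, even when the skeleton and rewards are chosen adversarially.

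Several questions remain. We have optimised memory rather than sampling. The learning phase is polynomial in $S$ when $A$ and $\epsilon$ are fixed and $\tau,D=O(\log S)$, as under the uniform prior, but it is much slower than tabular learning. We have not determined the best dependence on $\tau$ and $D$ when these are polynomial in $S$. Finally, our upper bounds concern new algorithms. Whether PASA combined with SARSA approaches the same trade-off is still open.

\end{document}
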